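# THE COST OF OVERESTIMATING THE RANK IN ITERATIVELY REWEIGHTED LEAST SQUARES: WIDE MATRICES AND GAUSSIAN MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recovery guarantees of Cai and Li for the Schatten-$p$ iteratively reweighted least squares algorithm (IRLS-M) assume a restricted isometry property of order at least $2r$. Here $r$ is the rank estimate given to the algorithm, however small the true rank $t$ may be. We show that this dependence on $r$ cannot be removed, even for Gaussian measurements.

Fix $t\le r<n_1$ and the nonzero singular values of the unknown $n_1\times n_2$ matrix, and let $n_2\to\infty$. Take $\lfloor\alpha n_2\rfloor$ noiseless Gaussian measurements, where $\alpha\in(3t,n_1)$ is not an integer. Put $\theta=(1-p-\gamma^2)/(2-p)$, where $\gamma$ is the factor in the smoothing rule. If $\alpha<t+\theta(r+1-t)$, which requires $p<1-\gamma^2$, then with probability tending to one the unknown matrix is not a limit point of IRLS-M, although nuclear norm minimization recovers it. If $\alpha>\min\{r,\,t+\theta(n_1-t)\}$, then with probability tending to one IRLS-M converges to it linearly. For $r=n_1-1$ the two bounds meet.

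## 1. Introduction

### 1.1. Low rank matrix recovery

Let $M\in\mathbb R^{n_1\times n_2}$, $n_1\le n_2$, have rank $t$. One observes $b=\mathcal A(M)+z\in\mathbb R^m$, with $\mathcal A$ linear and $\|z\|_2\le\eta$. A standard estimator minimizes $\sum_i\sigma_i(X)^p$, $0<p\le1$, over the matrices consistent with the data. It is usually analyzed through the matrix restricted isometry property (M-RIP).

**Definition 1.1.** The M-RIP constant $\delta_s$ is the least $\delta$ such that $\big|\|\mathcal A(X)\|_2^2-\|X\|_F^2\big|\le\delta\|X\|_F^2$ whenever $\operatorname{rank}X\le s$.

A normalized Gaussian map has $\delta_s\le\delta$ with probability tending to one if $m\ge C_\delta sn_2$ [3]. For $\eta=0$, nuclear norm minimization recovers $M$ with probability tending to one if $m$ exceeds $3t(n_1+n_2-t)$ by a fixed factor greater than one [4].

### 1.2. Related work on iteratively reweighted least squares

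IRLS-M was introduced by Fornasier, Rauhut and Ward [8] and by Mohan and Fazel [14], following the vector algorithm of Daubechies et al. [6]. Cai and Li [2] analyzed it with noise and for all $0<p\le1$. The algorithm takes a rank estimate $r$, which enters only through the smoothing rule $\epsilon_k=\min\{\epsilon_{k-1},\gamma\sigma_{r+1}(X^k)\}$.

Every recovery theorem in [2] assumes the M-RIP at order at least $2r$. For example, for $\eta=0$ and $t\le r$, Theorem 3.2 there identifies $M$ as a limit point if $\delta_{2r}<1$ and $\epsilon_k\to0$. When $2r\le n_1$, this hypothesis forces $m\ge2rn_2$, even if $t=1$. The Schatten-$p$ problem itself does not involve $r$. One may therefore hope that, at least for random measurements, the true rank could take the place of the estimate.

The negative results known to us do not settle this question.

- Aravkin, Burke and He [1] construct special matrices and starting points on which the vector algorithm with $p=1$ fails when the sparsity estimate is exact.
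- Krämer [12] shows by small examples that log-det IRLS can stop at a nonstationary point if the smoothing decreases too quickly. He also reports that the $\sigma_{r+1}$ rule can decrease too quickly in practice. This is the closest earlier work, and the idea that fast decay freezes the iteration appears there.
- Kümmerle, Masak and Stöger [13] prove global linear convergence for $p=1$ under a null space property, and give instances on which a one-sided step is slow.

The dynamics of related reweighting schemes on random data are studied in [11, 5].

### 1.3. Contribution

We follow IRLS-M from its standard initialization, for all iterations, on a single noiseless Gaussian sample. We keep $n_1$ fixed, let $n_2\to\infty$, and take $m=\lfloor\alpha n_2\rfloor$ with non-integer $\alpha\in(3t,n_1)$. Put
$$\theta=\frac{1-p-\gamma^2}{2-p}<\frac12. \tag{1}$$
Theorem 3.1 proves failure for $\alpha<t+\theta(r+1-t)$. Theorem 3.2 proves recovery for $\alpha>\min\{r,t+\theta(n_1-t)\}$.

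Thus, in this regime, if $p+\gamma^2<1$ and $r$ is large compared with $t$, the algorithm needs of order $rn_2$ measurements. The order $2r$ in [2, Theorem 3.2] can then be lowered by at most a constant factor. If $p+\gamma^2\ge1$, every admissible $\alpha$ suffices, whatever $r$ is.

The failure arises as follows. The iterates first approach $M$ superlinearly, and their last $n_1-t$ singular values are nearly equal. This near equality is unstable, so random differences of order $n_2^{-1/2}$ grow geometrically. After $O(\log n_2)$ steps $\sigma_{r+1}$ collapses, and the leading $r$-dimensional column space stops moving before it contains the column space of $M$.

### 1.4. Organization

Section 2 states the algorithm and describes one iteration, uniformly over all weight matrices. Section 3 states and proves the main results. Section 4 concludes.

## 2. IRLS-M algorithm with Gaussian measurements

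### 2.1. Notation

Write $d=n_1$, $N=n_2$ and $q=2-p$. The spectral norm is $\|\cdot\|$, and $Y^\circ$ is the traceless part of a square matrix $Y$. The following assumption is in force throughout.

**Assumption G.** The integers $1\le t\le r<d$, the non-integer $\alpha\in(3t,d)$, and the numbers $p\in(0,1]$, $\gamma\in(0,1)$ and $\lambda_1\ge\dots\ge\lambda_t>0$ are fixed. For each $N$, the matrix $M\in\mathbb R^{d\times N}$ is deterministic, with compact singular value decomposition $U\operatorname{diag}(\lambda_i)V^T$. The map $\mathcal A$ is given by an $m\times dN$ matrix of independent standard Gaussians, where $m=\lfloor\alpha N\rfloor$. Finally, $b=\mathcal A(M)$ and $\eta=0$.

Positive constants $c,C$, and the constants in $O(\cdot)$ and $\asymp$, depend only on the fixed parameters. The symbols $O_P$ and $o_P$ refer to $N\to\infty$ with the number of iterations fixed.

We use two facts about an $a\times a'$ standard Gaussian matrix with $a\ge a'\ge2$.

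- **(G1)** Its singular values lie within $\sqrt{a'}+x$ of $\sqrt a$ with probability at least $1-2e^{-x^2/2}$ [7].
- **(G2)** $\mathbb P(\sigma_{\min}\le x)\le\big(e\sqrt a\,x/(a-a'+1)\big)^{a-a'+1}$ [9, Proposition A.3].

### 2.2. IRLS-M algorithm

For $\eta=0$, the algorithm of [2] reads as follows. It is unaffected by rescaling $\mathcal A$.

**Algorithm 1.** Set $W^0=I$ and $\epsilon_0=1$. For $k=1,2,\dots$, let
$$X^k=\arg\min_{\mathcal A(X)=b}\|(W^{k-1})^{1/2}X\|_F^2,\qquad \epsilon_k=\min\{\epsilon_{k-1},\gamma\sigma_{r+1}(X^k)\},$$
$$W^k=\big(X^k(X^k)^T+\epsilon_k^2I\big)^{-q/2}.$$
Stop if $\epsilon_k=0$.

We first reparametrize the weights. Let $\mathcal S$ be the set of symmetric $d\times d$ matrices $S$ with $0\prec S\prec I$ and $\operatorname{Tr}S=\alpha$. Denote their eigenvalues by $s_1\ge\dots\ge s_d$, and put $j=\lceil\alpha\rceil$. Since $(\alpha-j+1)/d\le s_j\le\alpha/j$,
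$$c\le s_j\le1-c,\qquad \operatorname{Tr}(S-S^2)\ge c. \tag{2}$$
There is a unique $\kappa_k>0$ with $S_k:=(I+\kappa_kW^k)^{-1}\in\mathcal S$. Thus $S_0=(\alpha/d)I$. For $k\ge1$, $S_k$ is an increasing function of $X^k(X^k)^T$, and its eigenvalues satisfy
$$\frac{s_i}{1-s_i}=\frac{(\sigma_i(X^k)^2+\epsilon_k^2)^{q/2}}{\kappa_k}. \tag{3}$$

Let $\mathcal P$ be the orthogonal projection onto the range of $\mathcal A^*$, and let $S$ act by left multiplication. For $Y\in\operatorname{range}\mathcal A^*$ and $Y'\in\ker\mathcal A$,
$$\langle Y-Y',(\mathcal P+S-I)(Y+Y')\rangle=\langle Y,SY\rangle+\langle Y',(I-S)Y'\rangle. \tag{4}$$
Hence $\mathcal R_S=(\mathcal P+S-I)^{-1}$ exists.

Put $D=S(I-S)^{-1}$ and $\Gamma=\mathcal AD\mathcal A^*$. The weighted least squares solution corresponding to $S$ is $X=SZ$, where $Z=(I+D)\mathcal A^*\Gamma^{-1}b$. Subtracting $(I-\mathcal P)(I-S)Z=0$ from $\mathcal PSZ=\mathcal PM$ gives
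$$X=SZ,\qquad Z=M+E,\qquad E=\mathcal R_S\big((I-S)M\big). \tag{5}$$
This computation is valid for every matrix $M$, so
$$\mathcal R_S=(I+D)\mathcal A^*\Gamma^{-1}\mathcal A(I+D)-(I+D). \tag{6}$$

**Lemma 2.1.** *On an event $\Omega$ of probability at least $1-Ce^{-cN}$, the singular values of $\mathcal A/\sqrt N$ lie in $[c,C]$, and $\|\mathcal R_S\|\le C$ for all $S\in\mathcal S$.*

*Proof.* The first claim follows from (G1). Since $j-1<\alpha<j$, (G1) and a fixed finite net also give the following bounds, simultaneously for all orthogonal projections $\Pi,\Pi'$ of $\mathbb R^d$ of ranks $j$ and $j-1$:
$$\|\Pi\mathcal A^*y\|_F\ge c\sqrt N\|y\|_2,\qquad \|\mathcal A(\Pi'X)\|_2\ge c\sqrt N\|\Pi'X\|_F.$$
Take $\Pi,\Pi'$ to be leading spectral projections of $S$. By (2), $\langle Y,SY\rangle\ge s_j\|\Pi Y\|_F^2\ge c\|Y\|_F^2$.

For $Y'\in\ker\mathcal A$ we have $\mathcal A(\Pi'Y')=-\mathcal A((I-\Pi')Y')$, so $\|\Pi'Y'\|_F\le C\|(I-\Pi')Y'\|_F$. Thus $\langle Y',(I-S)Y'\rangle\ge(1-s_j)\|(I-\Pi')Y'\|_F^2\ge c\|Y'\|_F^2$. Now apply (4). □

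Define $\tau=\tau(S)>0$ by
$$\tau^2=\frac{\|(I-S)M\|_F^2}{\operatorname{Tr}(S-S^2)}.$$
For a fixed weight, such expressions are familiar from minimum norm interpolation [10], and the leave-one-out method used below is standard. We need an estimate that is uniform over all weights, however degenerate.

**Lemma 2.2.** *There is a random $\omega\ge N^{-1/2}$, with $\omega=O_P(N^{-1/2})$, such that for all $S\in\mathcal S$,*
$$\|EV\|\le\omega\tau,\qquad \|EE^T-\tau^2I\|\le\omega\tau^2. \tag{7}$$
*On each compact subset of $\mathcal S$, the derivatives of $S\mapsto EV$ and $S\mapsto EE^T-\tau^2I$ are uniformly $O_P(N^{-1/4})$.*

*Proof. Step 1: expectations.* Fix $S$. By rotation invariance, assume that $S$ is diagonal and that $V$ consists of the first $t$ coordinate vectors. For a matrix position $a$, let $e_a$ be the matrix unit and $g_a=\mathcal A(e_a)$. Let $s_a,D_a$ be the diagonal entries of $S,D$ in the row of $a$.

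Then $\Gamma=\sum_aD_ag_ag_a^T$. Let $\Gamma_a$ and $\Gamma_{aa'}$ be this sum without the indicated terms, and put
$$\xi_a=g_a^T\Gamma_a^{-1}g_a,\quad \xi_{aa'}=g_{a'}^T\Gamma_{aa'}^{-1}g_{a'},\quad \phi_a=\frac{1+D_a}{1+D_a\xi_a},\quad \phi_{aa'}=\frac{1+D_{a'}}{1+D_{a'}\xi_{aa'}}.$$
The Sherman–Morrison formula and (6) give, for $a\ne a'$,
$$\mathcal R_{aa}=\phi_a(\xi_a-1),\qquad \mathcal R_{aa'}=\phi_a\phi_{aa'}\,g_a^T\Gamma_{aa'}^{-1}g_{a'}.$$
Expanding $\operatorname{Tr}(\Gamma^{-1}\Gamma)$ and $g_a^T\Gamma^{-1}\Gamma_a\Gamma^{-1}g_a$ gives
$$\sum_as_a(1-s_a)\phi_a(\xi_a-1)=m-\alpha N,\qquad \sum_{a'\ne a}s_{a'}(1-s_{a'})\mathcal R_{aa'}^2=\phi_a^2\xi_a. \tag{8}$$

In the rest of this step, bounds hold in every fixed moment, uniformly in $S$, for large $N$. By (2), $D_a\ge c$ in the first $j$ rows, so (G2) gives $\|\Gamma_{aa'}^{-1}\|=O(1/N)$. Interlacing and the moment bounds for Gaussian quadratic forms then show that $\xi_a$ and $\xi_{aa'}$ equal $\operatorname{Tr}\Gamma^{-1}+O(N^{-1/2})$, and are $O(1)$.

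Also $D_a\le C$ outside the first $j-1$ rows. Hence $\Gamma_a$ and $\Gamma_{aa'}$ have at least $m-(j-1)N\ge cN$ eigenvalues below $C\|\mathcal A\|^2$, so $1/\xi_a$ and $1/\xi_{aa'}$ are $O(1)$. Each $\phi$ lies between $1$ and the corresponding $1/\xi$, so $\phi^{\pm1}=O(1)$.

By Jensen's inequality applied to row $j$, the reciprocal of $N^{-1}\sum_as_a(1-s_a)\phi_a$ is $O(1)$. The first identity in (8) now yields $\operatorname{Tr}\Gamma^{-1}=1+O(N^{-1/2})$. Thus every $\xi$ and every $\phi$ is $1+O(N^{-1/2})$, and all entries of $\mathcal R$ are $O(N^{-1/2})$. By interlacing again,
$$\mathbb E\mathcal R_{aa'}^2=\mathbb E\operatorname{Tr}\Gamma^{-2}+O(N^{-3/2})\qquad(a\ne a').$$
The second identity in (8) shows that $N\,\mathbb E\operatorname{Tr}\Gamma^{-2}=1/\operatorname{Tr}(S-S^2)+O(N^{-1/2})$.

Let $a,a'$ be positions in the first $t$ columns, possibly equal. The $(i,i')$ entry of $\mathcal R(e_a)\mathcal R(e_{a'})^T$ is $\sum_l\mathcal R_{(i,l),a}\mathcal R_{(i',l),a'}$. The terms $l\le t$ contribute $O(1/N)$. Changing the sign of one vector $g$ shows that the other terms have mean zero unless $i=i'$ and $a=a'$. Consequently every entry $f_S$ of
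$$\mathcal R_S(e_a)V\qquad\text{or}\qquad \mathcal R_S(e_a)\mathcal R_S(e_{a'})^T-\frac{\mathbf 1_{a=a'}}{\operatorname{Tr}(S-S^2)}I$$
satisfies $|\mathbb Ef_S|\le CN^{-1/2}$ and $\mathbb Ef_S^2\le C$. By linearity and bilinearity, the same holds in a fixed basis for nondiagonal $S$. It follows that $|\mathbb E(f_S\mid\Omega)|\le CN^{-1/2}$.

*Step 2: uniformity.* On $\Omega$, the projection $\mathcal P=\mathcal A^*(\mathcal A\mathcal A^*)^{-1}\mathcal A$ is a $CN^{-1/2}$-Lipschitz function of $\mathcal A$. By Lemma 2.1 and the resolvent identity, so is $f_S$. Since $\mathcal R_S-\mathcal R_{S'}=\mathcal R_S(S'-S)\mathcal R_{S'}$, the difference $f_S-f_{S'}$ is $C\|S-S'\|N^{-1/2}$-Lipschitz on $\Omega$.

Extend each of these functions from $\Omega$ with the same Lipschitz constant, and apply Gaussian concentration. Conditionally on $\Omega$, the centered process $\sqrt Nf_S$ is then subgaussian, with subgaussian increments in the metric $C\|S-S'\|$. The set $\mathcal S$ is bounded and of fixed dimension, so Dudley's inequality [15] gives $\sup_S|f_S|=O_P(N^{-1/2})$. Expanding $(I-S)M$ in the $e_a$ proves (7).

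Finally, on $\Omega$ the two maps in the statement are $O(\omega)$ and have bounded second derivatives. Taylor's formula with a step of length $N^{-1/4}$ bounds their first derivatives as claimed. □

From now on $\omega$ is assumed to be smaller than a suitable constant, which holds with probability tending to one. We have
$$ZZ^T=(ZV)(ZV)^T+E(I-VV^T)E^T, \tag{9}$$
so $c\tau^2I\preceq ZZ^T\preceq CI$. Therefore, for every $S\in\mathcal S$,
$$c\tau s_i\le\sigma_i(X)\le Cs_i,\qquad c\tau\le\sigma_j(X)\le\|X-M\|_F\le C\tau. \tag{10}$$
In particular, the algorithm never stops.

Call an orthonormal basis of $\mathbb R^d$ *adapted* to $S$ if $S=\operatorname{diag}(A,T)$ in this basis, where $A$ carries the $t$ largest eigenvalues. In such a basis write
$$MV=\begin{pmatrix}F\\H\end{pmatrix},\qquad \beta=\|(I-A)F\|_F,\quad h=\|H\|_F,\quad \rho=\beta+h,\quad \nu=h+\omega.$$
Thus $h$ measures the error in the column space, and $\tau\le C\rho$. Subscripts $1$ and $2$ on $E$ and $Z$ denote the first $t$ rows and the last $d-t$ rows.

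**Lemma 2.3.** *Let $\nu$ be sufficiently small, and put $\Lambda_0=A(FF^T+\tau^2I)A$. There is an orthonormal basis, within $O(\nu)$ of the given one, in which $XX^T=\operatorname{diag}(G_1,G_2)$, the block $G_1$ carries the $t$ largest eigenvalues, and*
$$G_1=\Lambda_0+O(\nu),\qquad G_2=T\big(E_2E_2^T+O(\tau^2\nu^2)\big)T. \tag{11}$$
*In this basis the lower block of $MV$ is $H_+=H-T\Psi F+O(\rho\nu^2)$, where $\Psi$ is the unique solution of*
$$\Psi=(HF^T+E_2Z_1^T)(FF^T+\tau^2I)^{-1}A^{-1}+\tau^2T^2\Psi\Lambda_0^{-1}. \tag{12}$$
*In particular,*
$$H_+=(I-T)H+O(\rho\nu),\qquad G_2=\tau^2T\big(I+O(\omega+h^2)\big)T. \tag{13}$$

*Proof.* We have $A\succeq s_tI\succeq cI$, $\|T\|\le s_t$ and $FF^T\succeq(\lambda_t^2-h^2)I$. Hence
$$\lambda_{\min}(\Lambda_0)\ge\tau^2\|T\|^2+c,$$
and the linear map on the right of (12) has norm at most $1-c$.

Let $B=ZZ^T$. By (7), $E_2Z_1^T=(E_2V)F^T+E_2E_1^T=O(\omega\tau)$, and
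$$B_{11}=FF^T+\tau^2I+O(\omega\tau),\qquad B_{21}=HF^T+E_2Z_1^T+O(\tau\nu^2).$$
The Schur complement $B_*=B_{22}-B_{21}B_{11}^{-1}B_{12}$ satisfies $y^TB_*y=\min_x(x,y)^TB(x,y)$. For a lower bound on this minimum, drop the first term of (9). For an upper bound, cancel that term by taking $x=-(Z_1V)^{-T}(Z_2V)^Ty$, which has norm $O(\nu)\|y\|_2$. The two bounds give $B_*=E_2E_2^T+O(\tau^2\nu^2)$.

With $f=TB_{21}B_{11}^{-1}A^{-1}$ and $\tilde\Lambda=AB_{11}A$,
$$XX^T=\begin{pmatrix}I\\f\end{pmatrix}\tilde\Lambda\begin{pmatrix}I\\f\end{pmatrix}^T+\operatorname{diag}(0,TB_*T)=\operatorname{diag}(\Lambda_0,\tau^2T^2)+O(\nu).$$
By the spectral gap, the leading $t$-dimensional eigenspace is the range of $\binom Ig$ for some $g=O(\nu)$. Its invariance means that
$$g=f+TB_*Tg\Lambda^{-1},\qquad \Lambda=\tilde\Lambda(I+f^Tg)=\Lambda_0+O(\nu).$$
Comparing this equation with (12) gives $T^{-1}g=O(h+\omega\tau)$ and $T^{-1}g=\Psi+O(\rho\nu^2)$.

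Let $Q=(I+gg^T)^{-1/2}$, and take as the new basis the columns of $\binom Ig(I+g^Tg)^{-1/2}$ and $\binom{-g^T}IQ$. Then
$$H_+=Q(H-gF),\qquad G_2=Q\big[TB_*T+(f-g)\tilde\Lambda(f-g)^T\big]Q.$$
Here $f-g=T\cdot O(\tau^2\nu)$. Also $Q=I+g\cdot O(\nu)$, so $QT=T(I+O(\nu^2))$. This proves (11) and the formula for $H_+$. Finally, $A^{-1}F=F+O(\beta)$ and (12) give $\Psi F=H+O(\rho\nu)$, and (13) follows. □

We start with a basis extending the columns of $U$, so that $H_0=0$. Lemma 2.3 then supplies an adapted basis for each $S_k$, as long as $\nu_k$ stays small. During this time, (13) gives
$$\sigma_i(X^{k+1})=\tau_k\,s_i(S_k)\big(1+O(\omega+h_k^2)\big)\quad(i>t),\qquad \nu_{k+1}\le(1+C\rho_k)\nu_k. \tag{14}$$
In particular $\epsilon_{k+1}\le C\tau_k$. Applying (3) with $i=j$, and then with the other indices, we obtain
$$\kappa_{k+1}\asymp\tau_k^q,\qquad \beta_{k+1}\le C\tau_k^q,\qquad T_{k+1}\preceq(1-c)I. \tag{15}$$
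The last bound also holds for $T_0$, so $\tau_k\asymp\rho_k$ during this time.

## 3. Failure and convergence of IRLS-M with an overestimated rank

### 3.1. Main results

**Theorem 3.1.** *Under Assumption G, suppose that $\alpha<t+\theta(r+1-t)$. Put*
$$\mu=\frac{2-p}{1+\gamma^2}\Big(1-\frac{\alpha-t}{r+1-t}\Big)>1,\qquad \chi=\frac{\log\big((2-p)/(1+\gamma^2)\big)}{2\log\mu}.$$
*With probability tending to one as $N\to\infty$, we have $\epsilon_k\to0$, every limit point of $(X^k)$ has rank between $\lceil\alpha\rceil$ and $r$, and*
$$\inf_{k\ge1}\|X^k-M\|_F\ge\frac{N^{-\chi}}{\log N}.$$

**Theorem 3.2.** *Under Assumption G, suppose that $\alpha>\min\{r,\,t+\theta(d-t)\}$. With probability tending to one, $\|X^k-M\|_F\le C(1-c)^k$ for all $k$.*

**Remark 1.** For $r=d-1$, the probability of recovery tends to $0$ for admissible $\alpha$ below $t+\theta(d-t)$, and to $1$ above this value. So the threshold in Theorem 3.1, whenever it exceeds $3t$, is the best possible one that depends only on $(t,r,p,\gamma)$.

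**Remark 2.** Let $t=1$, $p=1/2$, $\gamma=1/100$ and $d\ge31$, and take $\lfloor10.5N\rfloor$ measurements. With probability tending to one, nuclear norm minimization recovers $M$, and so does IRLS-M with any $r\le10$. On the same data, IRLS-M fails for every $30\le r<d$.

**Corollary 3.3.** *Let $p+\gamma^2<1$ and $0<\delta<1$, and put $c_0=\theta/C_\delta$. For all sufficiently large $r$, all $d>r$ and all sufficiently large $N$, there is a noiseless rank one instance with $\delta_{\lfloor c_0r\rfloor}\le\delta$ on which $\epsilon_k\to0$ but $M$ is not a limit point of IRLS-M.*

*Proof.* Choose a non-integer $\alpha\in(\theta r,\theta r+1)$. Apply Theorem 3.1 with $t=1$, and apply the M-RIP bound of [3], stated in Section 1.1, to $\mathcal A/\sqrt m$. □

### 3.2. The first iterations

Define deterministic sequences $\bar S_k$, $\bar\epsilon_k$ and $\bar\tau_k=\tau(\bar S_k)$ by running the algorithm with $X^{k+1}(X^{k+1})^T$ replaced by
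$$\bar S_k(MM^T+\bar\tau_k^2I)\bar S_k.$$
In the initial basis these sequences do not depend on $N$, and $\bar S_k=\operatorname{diag}(\bar a_{k,1},\dots,\bar a_{k,t},\bar s_kI)$. By induction, $\bar a_{k,i}>\bar s_k$ for $k\ge1$. The trace constraint gives
$$\bar s_k\ge s_\infty:=\frac{\alpha-t}{d-t}.$$

The updates of $\epsilon_k$ and $S_k$ are locally Lipschitz. Hence (7) and Lemma 2.3 show that, for fixed $k$, the quantities $S_k-\bar S_k$, $\epsilon_k-\bar\epsilon_k$ and $h_k$ are $O_P(N^{-1/2})$. So is the distance between the $k$th basis and the initial one.

**Lemma 3.4.** *We have $\liminf_k\bar\tau_k=0$. If $p<1$, then $\bar\tau_{k+1}\le C\bar\tau_k^q$, and hence $\bar\tau_k\le C\exp(-cq^k)$.*

*Proof.* The $(r+1)$st singular value in the deterministic recursion is $\bar s_k\bar\tau_k$. So the first claim holds if $\bar\epsilon_k\to0$.

Suppose instead that $\bar\epsilon_k\to\epsilon>0$. Then $\bar S_k$ stays in a compact subset of $\mathcal S$. The descent estimate in the proof of [2, Lemma 2.4] bounds $\sum_k\|X^{k+1}-X^k\|_F^2$ in terms of $d$, $p$ and $\|X^1\|_F\le\|M\|_F$ only. Letting $N\to\infty$ in each finite partial sum shows that the deterministic singular values have square summable increments.

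Therefore a limit point $S=\operatorname{diag}(a_1,\dots,a_t,sI)$ of $(\bar S_k)$ is a fixed point of the recursion with smoothing $\epsilon$, and $\epsilon\le\gamma s\tau$. Put $R_i=\frac{a_i(1-s)}{s(1-a_i)}\ge1$. By (3),
$$R_i^2\ge R_i^{2/q}=\frac{a_i^2(\lambda_i^2+\tau^2)+\epsilon^2}{s^2\tau^2+\epsilon^2}\ge\frac{a_i^2\lambda_i^2}{2s^2\tau^2}.$$
Thus $(1-a_i)^2\lambda_i^2\le2(1-s)^2\tau^2$. Summing over $i$ gives $\operatorname{Tr}(S-S^2)\le2t(1-s)^2$. But $\operatorname{Tr}(S-S^2)\ge(\alpha-t)(1-s)$, which contradicts $\alpha>3t$.

The second claim follows by letting $N\to\infty$ in (15) and using the first claim. □

### 3.3. Proof of Theorem 3.1

The hypothesis and $\alpha>3t$ imply $p<1$ and $r+1-t>4t$. They also imply $j\le r$ and $\alpha<d-t$. Put $s_*=(\alpha-t)/(r+1-t)<1/2$.

For the eigenvalues of $S_k$, define the gap
$$x_k=\log\frac{s_r}{1-s_r}-\log\frac{s_{r+1}}{1-s_{r+1}}.$$
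When $x_k>0$, let $\hat\Pi_k$ be the spectral projection of $S_k$ for its $d-r$ smallest eigenvalues, and put $w_k=\|\hat\Pi_kM\|_F$. In an adapted basis, $\hat\Pi_k=\operatorname{diag}(0,\Pi_k)$ and $w_k=\|\Pi_kH_k\|_F$. Since $s_{r+1}\le s_j\le1-c$,
$$\tau_k\ge cw_k. \tag{16}$$

The first lemma shows that the early random fluctuations do not cancel.

**Lemma 3.5.** *For each $\iota>0$ there is $L\ge1$ with the following property. For each fixed $K\ge1$ and all large $N$, with probability at least $1-\iota$,*
$$x_K\ge\frac{\mu^K}{L\sqrt N},\qquad w_K\ge\frac{c^K}{L\sqrt N},\qquad h_K\le Lw_K.$$

*Proof. Step 1: linearization.* Evaluate $Z$ in (5) at $S=\bar S_k$, in the initial basis. Let $z_{k,1},\dots,z_{k,t}\in\mathbb R^N$ be its first $t$ rows, and let $\Theta_k$ be its lower block. By the derivative bound in Lemma 2.2, the quantities at the actual $S_k$ satisfy
$$(E_2E_2^T)^\circ=(\Theta_k\Theta_k^T)^\circ+o_P(N^{-1/2}),\qquad E_2Z_1^Te_i=\Theta_kz_{k,i}+o_P(N^{-1/2}).$$
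Put $\Delta_k=T_k^\circ/\bar s_k$. Expand (3), (11) and (12) to first order. Perturbations of $\epsilon_{k+1}$ and $\kappa_{k+1}$ affect only the scalar part of $T_{k+1}$ at this order. Up to errors $o_P(N^{-1/2})$, we get
$$\Delta_{k+1}=\mu_k\Big(\Delta_k+\frac{(\Theta_k\Theta_k^T)^\circ}{2\bar\tau_k^2}\Big),\qquad H_{k+1}e_i=(1-\zeta_{k,i})H_ke_i-\frac{\zeta_{k,i}}{\lambda_i}\Theta_kz_{k,i},$$
where
$$\mu_k=q(1-\bar s_{k+1})\frac{\bar s_k^2\bar\tau_k^2}{\bar s_k^2\bar\tau_k^2+\bar\epsilon_{k+1}^2},\qquad \zeta_{k,i}=\frac{\bar s_k\bar a_{k,i}\lambda_i^2}{\bar a_{k,i}^2(\lambda_i^2+\bar\tau_k^2)-\bar s_k^2\bar\tau_k^2}.$$

We have $\mu_k\ge q(1-\bar s_{k+1})/(1+\gamma^2)$ and $\bar s_k\le s_\infty+C\bar\tau_k\le s_*+C\bar\tau_k$. So Lemma 3.4 gives $\prod_{k<K}\mu_k\ge c\mu^K$. Moreover $\zeta_{0,i}=1$. For $k\ge1$ we have $0<\zeta_{k,i}\le\bar s_k/\bar a_{k,i}\le1-c$, because this ratio is less than one and tends to $s_\infty$.

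Since $\Delta_0=0$ and $H_0=0$, it follows that, up to $o_P(N^{-1/2})$,
$$\Delta_K=\sum_{k<K}u_k(\Theta_k\Theta_k^T)^\circ,\qquad H_Ke_i=-\sum_{k<K}c_{k,i}\Theta_kz_{k,i}. \tag{17}$$
All coefficients are deterministic and positive, with $u_0\ge c\mu^K$ and $c_{0,1}\ge c^K$.

*Step 2: a random rotation.* Let $\mathcal A_2$ be the restriction of $\mathcal A$ to the last $d-t$ rows. Let $y_k=\Gamma^{-1}b$, with $\Gamma$ evaluated at $\bar S_k$. Then
$$\Theta_k=(1-\bar s_k)^{-1}\mathcal A_2^*y_k.$$
The lower block of $\bar S_k$ is scalar. So composing $\mathcal A_2$ with an orthogonal map of $\mathbb R^{(d-t)\times N}$ leaves all $y_k$ and $z_{k,i}$ unchanged, and it also preserves the law of $\mathcal A$. We may therefore rotate all the $\Theta_k$ in (17) by one independent Haar orthogonal map.

Condition on $\mathcal A$, and expand the $\Theta_k$ in an orthonormal system of $K$ matrices. After rotation, this system is distributed as the Gram–Schmidt orthonormalization of independent standard Gaussian matrices $\mathsf G_1,\dots,\mathsf G_K$. Its members have the form
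$$\frac{\mathsf G_l+\sum_{l'}O_P(N^{-1/2})\,\mathsf G_{l'}}{\sqrt{(d-t)N}},$$
with scalar coefficients. Since $(\mathsf G_l\mathsf G_{l'}^T)^\circ=O_P(\sqrt N)$ and $\mathsf G_lz_{k,i}=O_P(1)$, dropping the correction terms changes (17) by $O_P(1/N)$. We drop them.

*Step 3: the two distributions.* The expression for $H_K$ now has independent, identically distributed, centered Gaussian rows. Let $v_1$ be the first column of $V$. The variance of the first entry, multiplied by $(d-t)N$, is
$$\Big\|\sum_kc_{k,1}\Theta_k\otimes z_{k,1}\Big\|_F^2\ge\Big\|\sum_kc_{k,1}\langle z_{k,1},v_1\rangle\Theta_k\Big\|_F^2=\|\mathcal A_2^*y\|_F^2.$$
By (7), $\langle z_{k,1},v_1\rangle\ge\lambda_1/2$. Hence $y$ is a positive combination of the $y_k$, and the coefficient of $y_0$ is at least $c^K$.

Every $\langle y_k,b\rangle$ is nonnegative. With probability tending to one, $\langle y_0,b\rangle\ge c\|b\|_2^2/N$ and $\|b\|_2\ge c\sqrt N$. Thus $\|y\|_2\ge c^K/\sqrt N$. Since $d-t>\alpha$, (G1) gives $\|\mathcal A_2^*y\|_F\ge c^K$.

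Next diagonalize the positive semidefinite coefficient matrix in the expression for $\Delta_K$. The expression becomes
$$N^{-1}\sum_l\pi_l(\mathsf G'_l\mathsf G_l'^T)^\circ,$$
where the $\mathsf G'_l$ are independent standard Gaussian matrices. The $\pi_l\ge0$ are bounded for fixed $K$, and
$$\max_l\pi_l\ge u_0\|\Theta_0\|_F^2/(d-t)\ge c\mu^K.$$
Project the rows of the $\mathsf G'_l$ onto the orthogonal complement of the at most $Kt$ vectors $z_{k,i}$. This changes the expression by $O_P(1/N)$ and makes it independent of the expression for $H_K$.

By the central limit theorem, $\sqrt N\Delta_K/(\sum_l\pi_l^2)^{1/2}$ is thus asymptotically the traceless part of a matrix from the Gaussian orthogonal ensemble, independent of $H_K$. This limit does not depend on $K$ and almost surely has simple spectrum. Since $x_K\ge\log(s_r/s_{r+1})$, the bound on $x_K$ follows.

Simplicity of the spectrum also shows that $\Pi_K$ is asymptotically independent of $H_K$. So $w_K$ is asymptotically distributed as the norm of $d-r\ge1$ of the Gaussian rows. A nonzero centered Gaussian vector $g\in\mathbb R^t$ satisfies $\mathbb P(\|g\|_2^2\le x\,\mathbb E\|g\|_2^2)\le\sqrt{tx}$, as one sees from its coordinate of largest variance. This and Markov's inequality for $h_K^2$ give the other two bounds, with $L$ independent of $K$. □

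The second lemma shows that a sufficiently large gap is permanent. It does not require the iterates to be near $M$.

**Lemma 3.6.** *There is $c_1>0$ such that, if $e^{-x_n}\le c_1w_n^{q/(q-1)}$ for some $n$, then $x_k\to\infty$ and $w_k\ge w_n/2$ for all $k\ge n$.*

*Proof.* Since $s_r\le s_j\le1-c$, we have $s_{r+1}/s_r\le Ce^{-x_k}$. By (5), (10) and (16),
$$\sigma_r(X^{k+1})\ge cw_ks_r,\qquad \sigma_{r+1}(X^{k+1})\le\|\hat\Pi_kX^{k+1}\|\le Cs_{r+1}.$$
Also $\|\hat\Pi_k(I-\hat\Pi_{k+1})\|\le\|\hat\Pi_kX^{k+1}\|/\sigma_r(X^{k+1})$. Using (3) and $\epsilon_{k+1}\le\sigma_{r+1}(X^{k+1})$, we obtain
$$e^{-x_{k+1}}\le C(e^{-x_k}/w_k)^q,\qquad w_{k+1}\ge w_k-Ce^{-x_k}/w_k.$$
For small $c_1$, the first inequality halves $e^{-x_k}$ at each step while $w_k\ge w_n/2$. The total loss in the second is then at most $Ce^{-x_n}/w_n$. Since $q/(q-1)\ge2$ and $w_n\le\|M\|_F$, this is at most $w_n/2$ for small $c_1$. Induction completes the proof. □

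*Proof of Theorem 3.1.* Fix $\iota>0$. Take $L$ from Lemma 3.5, enlarged so that $\omega\le L/\sqrt N$ with probability at least $1-\iota$. In this proof, $o(1)$ denotes a quantity that can be made arbitrarily small by choosing first $K$ and then $N$ large.

By Lemmas 3.4 and 3.5, with probability at least $1-3\iota$, the bounds of Lemma 3.5 hold and
$$\rho_K=o(1),\qquad \nu_K\le N^{-2/5},\qquad \frac\omega{x_K}=o(1),\qquad \frac{\omega\beta_K}{w_K}=o(1). \tag{18}$$
The last estimate holds because $\bar\tau_K$ decays faster than $c^K$. We work on this event. Put $k_0=\lceil\log N/(2\log\mu)\rceil$, and first consider $K\le k\le K+2k_0$.

*Step 1: Lemma 2.3 remains applicable.* While $\rho_k$ is small and $\nu_k\le2N^{-2/5}$, (15) gives
$$\beta_{k+1}\le(\beta_k+h_k)/100. \tag{19}$$
Hence $\sum\rho_k\le2\beta_K+CN^{-2/5}\log N=o(1)$, and (14) gives $\nu_{k+1}\le2\nu_K$. By induction these estimates hold throughout the range. In particular, $h_k^2\le\omega$.

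*Step 2: the gap grows.* Since $\operatorname{Tr}A_k\ge t-C\beta_k$, the mean $a=(s_r+s_{r+1})/2$ satisfies $a\le s_*+C\beta_k<1/2$. Put $u=(s_r-s_{r+1})/2$. Then
$$\log\frac{s_r}{s_{r+1}}=2\operatorname{artanh}\frac ua,\qquad \log\frac{1-s_{r+1}}{1-s_r}=2\operatorname{artanh}\frac u{1-a}.$$
By convexity, the second quantity is at most $a/(1-a)$ times the first. Their sum is $x_k$, so
$$\log(s_r/s_{r+1})\ge(1-s_*-C\beta_k)x_k\ge x_k/2. \tag{20}$$
For $\sigma\ge\sigma_{r+1}(X^{k+1})$, the derivative of $\frac q2\log(\sigma^2+\epsilon_{k+1}^2)$ with respect to $\log\sigma$ is at least $q/(1+\gamma^2)$. Thus (3), (14) and (20) give
$$x_{k+1}\ge\mu(1-C\beta_k)x_k-C\omega.$$
By (18) and Step 1,
$$x_k\ge\tfrac12\mu^{k-K}x_K. \tag{21}$$

*Step 3: the projection $\Pi_k$ barely moves.* By (13), $G_2=\tau_k^2T_kJ^2T_k$ for a symmetric $J=I+O(\omega)$. Let $(U',\Sigma',V')$ collect the leading $r-t$ singular triples of $T_kJ$, so that
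$$U'=T_kJV'\Sigma'^{-1},\qquad J^{-1}V'=T_kU'\Sigma'^{-1}.$$
By (18), (20) and (21), $s_{r+1}\|\Sigma'^{-1}\|\le e^{-x_k/4}$. Therefore
$$\|\Pi_kU'\|\le e^{-x_k/4}(\|\Pi_kV'\|+C\omega),\qquad \|\Pi_kV'\|\le e^{-x_k/4}\|\Pi_kU'\|+C\omega.$$
The columns of $U'$ span the range of $I-\Pi_{k+1}$. Hence
$$\|\Pi_{k+1}-\Pi_k\|=\|\Pi_kU'\|\le\frac{C\omega}{\sinh(x_k/4)}\le\frac{C\omega}{x_k}. \tag{22}$$

*Step 4: the error $w_k$ survives.* Put $w'_k=\|(I-\Pi_k)H_k\|_F$. By (13) and (22),
$$w_{k+1}\ge(1-s_{r+1})w_k-e_k,\qquad w'_{k+1}\le(1-s_{r+1})w'_k+e_k,$$
where
$$e_k=C(\rho_k+\omega+\omega/x_k)h_k+C\omega\beta_k.$$
Suppose that $\sum_{K\le i<k}e_i/w_i\le1/10$. Since $s_{r+1}\le1/2$, for these $i$ we have
$$w_{i+1}\ge\big(1-s_{r+1}(S_i)\big)(1-2e_i/w_i)w_i\ge w_i/4,$$
and $1+w'_i/w_i$ grows by a factor of at most $(1-2e_i/w_i)^{-1}$. Hence $h_i\le3Lw_i$ for $K\le i\le k$. By (19), also $\beta_i/w_i\le25^{K-i}\beta_K/w_K+L$. It follows that
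$$\sum_{K\le i\le k}\frac{e_i}{w_i}\le CL\Big(\sum\rho_i+\omega\log N+\frac\omega{x_K}\Big)+\frac{C\omega\beta_K}{w_K}=o(1).$$
So the supposition holds throughout the range, and
$$w_k\ge\tfrac12w_K\prod_{K\le i<k}\big(1-s_{r+1}(S_i)\big).$$

Each factor is at least $1-s_*-C\beta_i$. The first $k_0$ factors therefore have product at least $c(1-s_*)^{k_0}\ge cN^{1/2-\chi}$. For the later factors, (21) gives $x_i\ge\mu^{i-K-k_0}$, and (20) gives $s_{r+1}(S_i)\le\min\{1/2,e^{-x_i/2}\}$. Their product is at least $c$. Hence
$$w_k\ge c_{K,L}N^{-\chi}\qquad(K\le k\le K+2k_0),$$
where $c_{K,L}>0$ does not depend on $N$.

*Step 5: conclusion.* At $n=K+2k_0$ we have $x_n\ge\sqrt N$, so Lemma 3.6 applies for large $N$. Thus $x_k\to\infty$. By (10), $\sigma_{r+1}(X^k)\to0$, and so $\epsilon_k\to0$.

By (10) and (16), for every $k\ge K$,
$$\|X^{k+1}-M\|_F\ge\sigma_j(X^{k+1})\ge c\,c_{K,L}N^{-\chi}.$$
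For $k<K$, the same bound holds with probability tending to one, because $\tau_k\to\bar\tau_k>0$ in probability. Finally, $c\,c_{K,L}\ge1/\log N$ for large $N$, and $\iota$ was arbitrary. □

### 3.4. Proof of Theorem 3.2

By Lemma 3.4, fix $K$ with $\bar\tau_K$ sufficiently small. If $p<1$, we also require that $\bar\tau_k/\min_{i<k}\bar\tau_i$ be sufficiently small for $k=K-1$ and $k=K$. With probability tending to one, $\nu_K\le N^{-2/5}$, and the $\tau_k$ with $k\le K$ are within a factor $2$ of their limits.

We prove by induction that
$$\rho_k\le C(1-c)^{k-K}\rho_K\qquad(k\ge K). \tag{23}$$
By (10), this implies the theorem. While (23) holds, (14) gives $\nu_k\le2N^{-2/5}$, so Lemma 2.3 applies.

Below, $o(1)$ denotes a quantity that is arbitrarily small, uniformly in $k\ge K$, when $\bar\tau_K$ is small and $N$ is large. By (13),
$$h_{k+1}\le\|(I-T_k)H_k\|_F+o(1)\rho_k. \tag{24}$$
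For $p=1$ we have $\theta<0$, so the following two cases cover the hypothesis.

*Case 1: $p<1$ and $\alpha>r$.* Here $r+1\le j$, so (10) gives $\sigma_{r+1}(X^{i+1})\ge c\rho_i$. If $\rho_{k-1}=\min_{i<k}\rho_i$, then $\epsilon_k\ge c\rho_{k-1}$. By (3) and (15), this implies $T_k\succeq cI$. Thus (15) and (24) give
$$\rho_{k+1}\le C\rho_k^q+(1-c)h_k+o(1)\rho_k\le(1-c/2)\rho_k.$$
By the choice of $K$, both $\rho_{K-1}$ and $\rho_K$ are smaller than all their predecessors. So the induction starts, and the last inequality keeps it going.

*Case 2: $\alpha>t+\theta(d-t)$.* This condition is equivalent to
$$q(1-s_\infty)<1+\gamma^2. \tag{25}$$
Let $\ell_k$ be the difference between the largest and smallest values of $\log(s/(1-s))$ over the eigenvalues $s$ of $T_k$. We add the bound $\ell_k\le N^{-1/3}$ to the induction hypothesis. It holds at $k=K$ with probability tending to one. Together with (23), it implies
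$$T_k=s_\infty I+o(1),\qquad \operatorname{Tr}(S_k-S_k^2)=(\alpha-t)(1-s_\infty)+o(1).$$
By (14), the singular values $\sigma_i=\sigma_i(X^{k+1})$ satisfy $\sigma_i=(s_\infty+o(1))\tau_k$ for $i>t$.

Since $\log(s_{t+1}/s_d)\le(1-s_d)\ell_k$, equations (3) and (14) give
$$\ell_{k+1}\le\frac{q\,\sigma_{t+1}^2}{\sigma_{t+1}^2+\epsilon_{k+1}^2}\Big((1-s_\infty+o(1))\ell_k+CN^{-2/5}\Big). \tag{26}$$
In particular, $T_{k+1}=s_\infty I+o(1)$.

Suppose first that $p<1$. Then $\beta_{k+1}=o(1)\tau_k$, and (24) gives $h_{k+1}\le(1+o(1))\|(I-S_k)M\|_F$. Hence
$$\tau_{k+1}\le(1-s_\infty+o(1))\tau_k,$$
which propagates (23). The same estimate at the earlier steps shows that $\sigma_{r+1}(X^{i+1})$ decreases for $K\le i\le k$. By the choice of $K$, the minimum defining $\epsilon_{k+1}$ is therefore attained at the current iterate. The fraction in (26) then equals $q/(1+\gamma^2)+o(1)$, and (25) gives $\ell_{k+1}\le N^{-1/3}$.

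Now suppose that $p=1$. The fraction in (26) is at most one, so again $\ell_{k+1}\le N^{-1/3}$. Equation (3) with $i=d$ gives
$$\kappa_{k+1}\le\big(\sqrt2(1-s_\infty)+o(1)\big)\tau_k.$$
By (11), $G_1=F_{k+1}F_{k+1}^T+o(1)$, and hence $\beta_{k+1}=(\sqrt t+o(1))\kappa_{k+1}$. Therefore
$$\beta_{k+1}\le\Big(\sqrt{\frac{2t(1-s_\infty)}{\alpha-t}}+o(1)\Big)\rho_k\le(1-c)(\beta_k+h_k).$$
By (24), $h_{k+1}\le(1-s_\infty)h_k+o(1)\rho_k$. So $\beta_k+2h_k/s_\infty$ contracts by a fixed factor at each step, which propagates (23). □

## 4. Conclusions

For wide matrices and noiseless Gaussian measurements, as specified in Assumption G, the cost of a large rank estimate in IRLS-M is decided by the sign of $1-p-\gamma^2$. When this number is positive, the required number of measurements grows linearly with the estimate, and the threshold is exact for $r=n_1-1$. Otherwise every admissible $\alpha>3t$ suffices.

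The error bound in Theorem 3.1 holds for all iterations, but it is polynomially small in $n_2$, so the theorem concerns exact recovery. For $r<n_1-1$ the two theorems can leave an interval of sampling ratios undecided. The proofs keep $n_1$ fixed and do not cover large square matrices.
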